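# The Cost of First Contact in Covert Communication over Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether coordination is asymptotically free in keyless covert communication over binary-input discrete memoryless two-way channels. The users have private randomness. The eavesdropper's channel has full support, is conditionally independent of theirs, and enforces the square root law. We call a channel a *coincidence channel* if the users' observations are coupled only when both transmit, as in Blackwell's multiplying channel. Suppose that each user's best keyed throughput exceeds the eavesdropper's, and that transmitting more often never reduces the per-letter divergence. For such coincidence channels, we prove that the covert capacity region under a relative entropy budget $\delta$ is exactly $\sqrt{(1-\delta^*/\delta)^+}$ times a single-letter region. The constant $\delta^*\in(0,\infty)$ is the least cost of agreeing on a value that the eavesdropper cannot guess. Message lengths therefore scale as $\sqrt{n(\delta-\delta^*)}$ above a threshold, rather than as $\sqrt{n\delta}$. We give an explicit lower bound on $\delta^*$, asymptotically tight for Blackwell's channel with a very noisy activity detector. Conversely, under the same throughput advantage and an explicit divergence condition, every channel that is not a coincidence channel achieves its whole keyed region without a key.

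## I. Introduction

The square root law limits covert communication to $O(\sqrt n)$ bits in $n$ channel uses [2]. For point-to-point channels under a relative entropy budget $\delta$, the optimal message length is asymptotically a constant times $\sqrt{n\delta}$ [3], [4], and no secret key is needed when the receiver's channel is better than the eavesdropper's [4], [5]. The same normalization describes multiple-access [6], broadcast [7], [9], and interference channels [8]. Covert key expansion has been studied with an initial key [10] or a public channel [11], and two-way systems based on reflection have been studied with a pre-shared secret [12], [13].

Erdoğan, Kann, Nosratinia, and Bloch [1] introduced keyless covert communication over Shannon's two-way channel [14]. They consider alarm channels in which a silent user hears the other better than the eavesdropper does, and argue that the users can then coordinate at no asymptotic cost. They also give an outer bound for general two-way channels and leave the general problem open. In particular, they point out the difficulty of finding a converse that accounts for the communication spent on coordination.

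We give such a converse, and it shows that coordination can have a first-order cost. Two users who hear each other only when both transmit must first transmit at the same time. If each is active with probability $\alpha$, a channel use yields a coincidence with probability $\alpha^2$ and costs a divergence of order $\alpha^2$. Sparser signaling therefore does not make first contact cheaper. We show that no strategy avoids this cost and that, under the conditions below, it is subtracted exactly from the budget.

In the model of Section III, our contributions are:

1. the keyless covert capacity region of coincidence channels with a throughput advantage and a monotone eavesdropper, in terms of a single-letter region and one constant $\delta^*$;
2. a bound valid at every blocklength showing that, on any coincidence channel, a small budget allows only a bounded number of reliable messages;
3. a proof that, under a throughput advantage and a divergence condition, coincidence channels are the only channels on which a key enlarges the region;
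4. an explicit treatment of Blackwell's multiplying channel, the classical hard example for two-way coding [14], [15].

To our knowledge, these are the first memoryless channels shown to have a positive threshold in $\delta$ for square-root throughput. We do not obtain a single-letter formula for $\delta^*$ in general, nor for the keyed region outside the class of coincidence channels.

The main difficulty is the converse. An arbitrary code need not have a separate phase in which the users find each other, and over a noisy channel they need not know when they have. We insert handshakes into the code at random times, show that they are asymptotically invisible, and stop the code soon after one succeeds. A superadditivity inequality then splits the budget between the part that was run and the part that was removed.

Several ingredients come from earlier work. Our achievability proof uses block-Markov resolvability [1], [17], pulse-position signaling [18], and secret slot selection [19]. Lemma 4.2 differentiates along a family of channels, as in the generalized area theorem [20]. The exchange argument in Section VI-D is related to the cut-and-paste property of communication protocols [21]. We borrow the word rendezvous from [16], where the cost is time.

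Sections II and III give the notation and the model. Section IV collects properties of the covertness cost. Section V states the results and Section VI proves them, with supporting proofs in the appendices.

## II. Notation

Logarithms are natural, $u^+=\max(u,0)$, and $h_2$ is the binary entropy. Relative entropy, total variation, and chi-squared divergence are denoted $\mathbb D$, $\mathbb V$, and $\chi_2$. The positive constants $c,C$ may change from line to line. They may depend on the channel, on $\delta$, and on a throughput pair and slack $\mu$ once these are fixed, but on no other parameter.

## III. Two-Way Covert Communication Model

An input pair is $x=x_1x_2\in\{00,10,01,11\}$. A pair other than $00$ is a *pulse*, and $11$ is a *coincidence*. The channel is memoryless with finite output alphabets and kernel
$$P_x(y_1,y_2)\,Q_x(z).$$
User $i$ observes $y_i$, with marginal law $P^{(i)}_x$, and the eavesdropper observes $z$. We write $Q_0=Q_{00}$. Throughout, we assume that every $Q_x$ has full support and that $Q_0$ is not in the convex hull of $Q_{10},Q_{01},Q_{11}$. The first assumption excludes the alarm channels of [1]. The second enforces the square root law.

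For $\nu=(\nu_{10},\nu_{01},\nu_{11})\in\mathbb R_+^3$, set
$$|\nu|=\sum_x\nu_x,\qquad \Delta_\nu=\sum_x\nu_x\Big(\frac{Q_x}{Q_0}-1\Big),\qquad \|\nu\|^2=\mathbb E_{Q_0}[\Delta_\nu^2].$$
Our assumptions give $c|\nu|\le\|\nu\|\le C|\nu|$. We identify an input law with its vector $\pi$ of pulse probabilities. Its output law is $Q_\pi=Q_0(1+\Delta_\pi)$, and we put $\psi(\pi)=\mathbb D(Q_\pi\|Q_0)$. Finally, $\kappa=\max_{x,x',z}Q_x(z)/Q_{x'}(z)$.

**Definition 3.1.** The channel is a *coincidence channel* if
$$P_{x_1x_2}(y_1,y_2)=P^{(1)}_{x_10}(y_1)\,P^{(2)}_{0x_2}(y_2)\qquad\text{for all }(x_1,x_2)\ne(1,1).$$

No restriction is placed on $P_{11}$. The definition describes terminals that must emit in order to listen. It includes Blackwell's channel $Y_1=Y_2=X_1X_2$, with or without independent noise at the two receivers.

**Definition 3.2.** The eavesdropper is *monotone* if $\psi$ is nondecreasing in each coordinate.

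Since
$$\partial_x\psi(\pi)=\sum_z\big(Q_x(z)-Q_0(z)\big)\log\frac{Q_\pi(z)}{Q_0(z)},\tag{1}$$
monotonicity holds, for example, when all ratios $Q_x/Q_0$ are nondecreasing in a common ordering of the outputs.

In a *protocol*, each user chooses its input from its past outputs and its private randomness. In a *code*, User $i$ also holds an independent uniform message $W_i\in\{1,\dots,M_i\}$, and $P_e$ is the probability that either message is decoded incorrectly. The *cost* is $\mathbb D(P_{Z^n}\|Q_0^{\otimes n})$. A *keyed* code may also use unlimited shared randomness hidden from the eavesdropper. Otherwise codes and protocols are keyless. The encoders of [1] are deterministic, so our converses cover them, while our achievability proofs use private randomness.

**Definition 3.3.** For $\delta>0$, the covert capacity region $\mathcal C(\delta)$ is the set of $(r_1,r_2)\in\mathbb R_+^2$ for which a sequence of codes satisfies
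$$\liminf_{n\to\infty}\frac{\log M_i}{\sqrt{n\delta}}\ge r_i,\qquad P_e\to0,\qquad \limsup_{n\to\infty}\mathbb D(P_{Z^n}\|Q_0^{\otimes n})\le\delta.$$
The region $\mathcal C_{\rm key}$ is defined in the same way with keyed codes.

Both regions are closed by a diagonal argument.

**Definition 3.4.** An *$\epsilon$-rendezvous* is a protocol of any finite length after which the users output $S_1,S_2$ in a finite set, with
$$\mathbb P(S_1\ne S_2)\le\epsilon,\qquad \max_g\mathbb P\big(g(Z^n)=S_1\big)\le\epsilon.$$
The *cost of first contact* is
$$\delta^*=\lim_{\epsilon\downarrow0}\ \inf\{\text{cost of an }\epsilon\text{-rendezvous}\}\in[0,\infty].$$

This definition involves neither a throughput nor a time limit.

## IV. Preliminaries: Covertness Cost

### A. Elementary Properties

For a vector $Z$ of eavesdropper outputs and a random variable $E$, write $\mathsf D(Z|E)=\mathbb E\,\mathbb D(P_{Z|E}\|Q_0^{\otimes})$. Then
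$$\mathsf D(Z,Z'|E)=\mathsf D(Z|E)+\mathsf D(Z'|Z,E),\qquad \mathsf D(Z|E,E')=\mathsf D(Z|E)+I(Z;E'|E).\tag{2}$$
The second derivative of $\psi$ at $\pi$ in direction $\nu$ is
$$\mathbb E_{Q_0}\Big[\frac{\Delta_\nu^2}{1+\Delta_\pi}\Big]\ge\frac{\|\nu\|^2}{1+\kappa|\pi|}.\tag{3}$$
Hence, if $\pi_t$ is the law of the input pair $X_t$,
$$\mathsf D(Z^n)\ge\sum_t\psi(\pi_t),\qquad \psi(\pi)\ge\frac{\|\pi\|^2}{2(1+\kappa|\pi|)}\ge c|\pi|^2.\tag{4}$$

We also use three facts.

*Continuity.* Two laws of $Z^n$ at total variation $v$ have costs differing by at most $Cnv+h_2(v)\le Cn\sqrt v$. This follows from continuity of entropy and the full support of $Q_0$. By concavity, it also holds on average.

*Overlap.* Suppose that the input has at most $h$ pulses and that the eavesdropper's noise is independent of the input and of $E$. Then
$$\mathsf D(Z|E)\le\kappa^h\,\mathbb P(X\text{ and }X'\text{ have pulses at a common time}),\tag{5}$$
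where $X,X'$ are conditionally independent copies given $E$. Indeed, $\mathbb D\le\chi_2$, and $\sum_zQ_xQ_{x'}/Q_0$ is at most $\kappa$ and equals $1$ unless both $x$ and $x'$ are pulses.

*Public randomness.* Suppose that a protocol uses randomness $\Gamma$ known to all three parties, with average cost $D$ and average failure probability at most $\epsilon$. Averaging the quantity $\text{cost}+\text{failure}/\sqrt\epsilon$ gives a value of $\Gamma$ with cost at most $D+\sqrt\epsilon$ and failure at most $D\sqrt\epsilon+\epsilon$. For a rendezvous, failure means the sum of the two probabilities in Definition 3.4. We may therefore use public randomness freely.

### B. Structure of Covert Inputs

The next lemmas concern an arbitrary random input $X^n$ with cost $D$ and with $w$ pulses. They are proved in Appendices A–C.

**Lemma 4.1.** Split the block into $R$ intervals of length at most $\lceil n/R\rceil$, and let $w_j$ count the pulses in interval $j$. Then
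$$\mathbb E\max_jw_j^2\le C\lceil n/R\rceil(D+\log 2R).$$
In particular, $\mathbb Ew^2\le Cn(D+1)$.

**Lemma 4.2.** Let the eavesdropper be monotone. Obtain $X^-$ by deleting a random subset of the pulses of $X^n$, which may depend on $X^n$ in any way. Let $Z^-$ be the output for $X^-$, and let $\nu^+_x$ be the expected number of deleted pulses of type $x$. Then
$$D\ge\mathsf D(Z^-)+\frac{\|\nu^+\|^2}{2(n+\kappa\,\mathbb Ew)}.$$

**Lemma 4.3.** Let $p_t=\mathbb P(X_t\ne00\,|\,Z^n)$. For $n\ge2$,
$$\sum_t\mathbb E[p_t^2]\le C(D+1)\,n^{1/3}\log n.$$

The last bound is $o(\sqrt n)$. Even after seeing the whole block, the eavesdropper cannot locate a typical pulse of a code with positive throughput.

## V. Main Results

We begin with the keyed region, which serves as a baseline. For $\nu\in\mathbb R^3_+$, define
$$I_1(\nu)=(\nu_{01}+\nu_{11})\,I(X_1;Y_2|X_2=1),\qquad X_1\sim\mathrm{Ber}\Big(\frac{\nu_{11}}{\nu_{01}+\nu_{11}}\Big),$$
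with $I_1(\nu)=0$ if the prefactor vanishes. Define $I_2$ symmetrically. Both functions are continuous, concave, and positively homogeneous, and both vanish when $\nu_{11}=0$.

**Theorem 5.1.** The region $\mathcal C_{\rm key}$ is convex and does not depend on $\delta$. For a coincidence channel,
$$\mathcal C_{\rm key}=\bigcup_{\rho\in\mathbb R_+^3:\,|\rho|=1}\Big\{(r_1,r_2)\in\mathbb R_+^2:\ r_i\le\frac{\sqrt2\,I_i(\rho)}{\|\rho\|},\ i=1,2\Big\}.\tag{6}$$

Region (6) is the outer bound of [1] specialized to coincidence channels. The corresponding throughput for the eavesdropper is
$$L=\max_{\rho\in\mathbb R_+^3:\,|\rho|=1}\frac{\sqrt2\sum_x\rho_x\,\mathbb D(Q_x\|Q_0)}{\|\rho\|}.$$
We call the channel *advantaged* if $\mathcal C_{\rm key}$ contains $(r,0)$ and $(0,r)$ for some $r>L$. This is a two-way counterpart of the point-to-point condition for keyless operation [4].

**Theorem 5.2.** For every advantaged channel, $\delta^*<\infty$ and
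$$\mathcal C(\delta)\supseteq\sqrt{\Big(1-\frac{\delta^*}{\delta}\Big)^{+}}\ \mathcal C_{\rm key}\qquad\text{for all }\delta>0.\tag{7}$$
If it is also a coincidence channel, then $\mathcal C(\delta)=\{(0,0)\}$ for $\delta<\delta^*$. If, in addition, the eavesdropper is monotone, then **(7) holds with equality for every $\delta>0$**.

The next theorem concerns whether $\delta^*$ vanishes. It requires neither advantage nor monotonicity. Set
$$G(\pi)=(2\pi_{10}+\pi_{11})(2\pi_{01}+\pi_{11}),\qquad \delta_0=\inf_{\pi:\,G(\pi)>0}\frac{\psi(\pi)}{G(\pi)}.$$
Since $G(\pi)\le|\pi|^2$, (4) gives $\delta_0>0$.

**Theorem 5.3.**

(i) For every coincidence channel, $\delta^*\ge\delta_0$. Moreover, every code of any length $n$ and cost $D$ satisfies
$$P_e+\frac1{\max(M_1,M_2)}\ge\max\Big\{\sqrt{(1-D/\delta_0)^+},\ 1-C\,\mathbb V(P_{Z^n},Q_0^{\otimes n})\Big\},\tag{8}$$
where $C$ depends only on the eavesdropper's channel.

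(ii) If the channel is not a coincidence channel and
$$\max_x\log\big(1+\chi_2(Q_x\|Q_0)\big)<2\min\Big\{\mathbb D\big(P^{(1)}_{11}\|P^{(1)}_{10}\big),\ \mathbb D\big(P^{(2)}_{11}\|P^{(2)}_{01}\big)\Big\},\tag{9}$$
then $\delta^*=0$.

**Corollary 5.4.** An advantaged channel satisfying (9) has $\mathcal C(\delta)=\mathcal C_{\rm key}$ for all $\delta>0$ if and only if it is not a coincidence channel.

These hypotheses ask nothing of what a silent user hears. Suppose that the right side of (9) is positive, and replace $Q_x$ by $(1-\theta)Q_0+\theta Q_x$. Then $L=O(\theta)$, while (11) below with uniform inputs gives keyed throughputs of order $1/\theta$. Both hypotheses thus hold for small $\theta$. Consequently, an arbitrarily faint link to a silent user removes the threshold, even if the eavesdropper hears lone transmissions much better than that user does.

We illustrate the results with Blackwell's channel and an eavesdropper who detects activity through a binary symmetric channel.

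**Proposition 5.5.** Let $Y_1=Y_2=X_1X_2$ and $Z=(X_1\vee X_2)\oplus N$, where $N\sim\mathrm{Ber}(q)$ and $1/4\le q<1/2$. Put
$$d=(1-2q)\log\frac{1-q}{q},\qquad \chi=\frac{(1-2q)^2}{q(1-q)}.$$
The largest symmetric throughput is
$$r_1=r_2=\log\Big(\frac{1+\sqrt5}{2}\Big)\sqrt{\frac2\chi\Big(1-\frac{\delta^*}{\delta}\Big)^+}.$$
Furthermore, $\delta_0=d\le\delta^*\le2\chi$, and $\delta^*/d\to1$ as $q\to1/2$.

The proof is in Appendix E. For $q=1/4$, a key lets each user send about $0.589\sqrt{n\delta}$ nats at every budget. Without a key, each can send about $0.589\sqrt{n(\delta-\delta^*)}$ nats when $\delta>\delta^*$, where $0.549\le\delta^*\le2.67$. For $\delta<0.549$, the number of reliable messages stays bounded as $n\to\infty$.

## VI. Proofs of Main Results

### A. Achievability and Converse Proof of Theorem 5.1

Let $\mathcal R$ be the set of $(r_1,r_2)\in\mathbb R_+^2$ such that, for every $\epsilon>0$, some keyed code and some $u\ge1/\epsilon$ satisfy
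$$P_e\le\epsilon,\qquad \log M_i\ge(1-\epsilon)r_iu,\qquad \sum_t\|\pi_t\|\le\sqrt2\,u.$$
By (4), Cauchy–Schwarz, and Lemma 4.1, codes of cost at most $\delta+o(1)$ satisfy
$$\Big(\sum_t\|\pi_t\|\Big)^2\le2(\delta+o(1))(n+\kappa\,\mathbb Ew)=2n\delta(1+o(1)).\tag{10}$$
Thus $\mathcal C_{\rm key}\subseteq\mathcal R$. The following lemma is proved in Appendix D.

**Lemma 6.1.** Fix $(r_1,r_2)\in\mathcal R$ and $\mu\in(0,1)$. For all large $m$ and all $n\ge m^{3/2}$, there is a keyed code of length $n$ with $\log M_i\ge(1-\mu)r_im$ such that, for every pair of messages:

1. the error probability is at most $e^{-cm}$;
2. the law of $Z^n$ does not depend on the messages and has cost at most $m^2/n$;
3. each user sends at most $Cm$ ones, whatever it receives;
4. $\mathbb P\big(\sum_t\log\frac{Q_{X_t}(Z_t)}{Q_0(Z_t)}>Lm\big)\le e^{-cm}$.

Taking $m=\lfloor\sqrt{n\delta}\rfloor$ gives $\mathcal C_{\rm key}=\mathcal R$ for every $\delta$. Splitting the length and the budget in the same proportion proves convexity.

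Next, use Shannon's random code [14] with independent inputs of joint law $\pi\ne0$, taking the codebooks as the key. Then $\pi_t=\pi$ for every $t$, so on any channel
$$\frac{\sqrt2}{\|\pi\|}\big(I(X_1;Y_2|X_2),\,I(X_2;Y_1|X_1)\big)\in\mathcal R.\tag{11}$$
On a coincidence channel, these mutual informations equal $I_1(\pi)$ and $I_2(\pi)$. If $\rho$ has positive entries, independent inputs with biases $\rho_{11}/(\rho_{01}+\rho_{11})$ and $\rho_{11}/(\rho_{10}+\rho_{11})$ give $\pi$ proportional to $\rho$. Taking the closure proves achievability of (6).

Conversely, Fano's inequality and the chain rule give
$$(1-P_e)\log M_i-\log2\le\sum_tI_i(\pi_t)\le I_i\Big(\sum_t\pi_t\Big).$$
Together with (10) and the triangle inequality, this proves (6). ∎

### B. Achievability Proof of Theorem 5.2

Fix $(r_1,r_2)\in\mathcal C_{\rm key}$ with positive coordinates, and $\mu>0$, such that
$$g:=(1-3\mu)(r_1+r_2)-L>0.$$
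By advantage and convexity, every point of $\mathcal C_{\rm key}$ is a limit of points dominated by such pairs.

*a) A chain of authenticated blocks:* Block $b$ uses the code of Lemma 6.1 with scale $m_b$ and length $n_b\in[m_b^2,m_b^4]$. The scales are large and nondecreasing, with $m_b\le2m_{b-B}$ for a constant $B$ chosen below. User $i$'s message consists of a fresh uniform *payload*, from a set of size at least $e^{(1-3\mu)r_im_b}$, and a *tag*, from a set of size at least $e^{\mu r_im_b}$.

Each user starts either asleep, and then stays silent, or awake with a label from a finite set. The initial states may result from an earlier protocol. The *record* of an awake user consists of its label, its own earlier payloads, and the payloads it has decoded.

For each block, a public random table assigns to every possible record a key and two uniform tags, all independent. An awake user takes the key and its own tag from the entry for its record. It falls asleep permanently if the tag it decodes differs from the other tag in that entry. It *accepts* if it is awake at the end.

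The first $B$ blocks form the *head*, and the rest form the *tail*. A head block may be given one time window for each label, with each user running the block in the window of its own label.

The state is *matched* if both users are awake with equal records, *idle* if both are asleep, and *broken* otherwise. An unmatched state never becomes matched.

**Lemma 6.2.** For a suitable $B$, every chain with at least $B$ blocks has the following properties.

1. In block $b$, except with probability $e^{-cm_b}$, a matched state stays matched and a broken state becomes idle.
2. For $b>B$, the cost of block $b$ given the tables and all earlier eavesdropper outputs is at most $m_b^2/n_b+e^{-cm_b}$.
3. The probability that the chain ends matched and the eavesdropper guesses the final record is at most $e^{-cm}$, where $m$ is the last scale.

*Proof.* In a matched state, the users share a fresh key, so Lemma 6.1 applies. In a broken state, the tag that an awake user expects is used by no encoder. It is therefore uniform and independent of the decoded tag. This proves part 1.

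Fix $b>B$, and let $E$ comprise the tables and eavesdropper outputs preceding block $b$. We claim that any list $\mathcal L(E)$ of at most $e^h$ records satisfies
$$\mathbb P\big(\text{matched before block }b,\ \text{record}\in\mathcal L(E)\big)\le e^{-cm_b}+e^{h-gBm_b/2}.\tag{12}$$
Replace the eavesdropper's outputs in blocks $b-B,\dots,b-1$ by independent $Q_0$ noise. This does not affect the users, and it makes the payloads of those blocks independent of $E$. A matched record contains these payloads. Writing $\Sigma$ for the sum of the $B$ scales, the event in (12) now has probability at most
$$\exp\big(h-(1-3\mu)(r_1+r_2)\Sigma\big).$$
On the matched event, part 4 of Lemma 6.1 bounds the density of the true law with respect to the modified law by $e^{L\Sigma}$, outside an event of true probability $e^{-cm_b}$. Since $\Sigma\ge Bm_b/2$, (12) follows. The same argument after the last block, with a list of size one, proves part 3.

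Let $q(\omega)$ be the conditional probability, given $E$, of being matched with record $\omega$. Let $P_\omega$ be the resulting output law in block $b$, given its table. The laws $P_\omega$ are independent and identically distributed, and are independent of $E$. Their mean $\bar P$ has cost at most $m_b^2/n_b$. By part 3 of Lemma 6.1, $P_\omega\le e^{C_0m_b}Q_0^{\otimes n_b}$ for a constant $C_0$ independent of $B$.

Choose $B$ with $gB/2\ge C_0+2$. Call $\omega$ heavy if $q(\omega)>e^{-(C_0+1)m_b}$. By (12), the expected mass of the heavy records is at most $e^{-cm_b}$. For the others, Cauchy–Schwarz and independence give
$$\mathbb E\Big\|\sum_{\omega\text{ not heavy}}q(\omega)(P_\omega-\bar P)\Big\|_1\le\Big(e^{C_0m_b}\,\mathbb E\sum_{\omega\text{ not heavy}}q(\omega)^2\Big)^{1/2}\le e^{-m_b/2}.$$
By part 1, the state before block $b$ is broken with probability at most $e^{-cm_b}$. The conditional output law is therefore within expected total variation $e^{-cm_b}$ of a mixture of $\bar P$ and $Q_0^{\otimes n_b}$. Convexity and continuity prove part 2. ∎

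*b) Ramps:* A *ramp* is a chain with scales $m_0,2m_0,4m_0,\dots$, each used for $B$ blocks, and with $n_b=m_b^3$. By Lemma 6.2, there is a function $\eta=\eta(m_0)\to0$ such that, for any number of levels:

- the head contains at most $Cm_0$ pulses;
- the tail has conditional cost at most $\eta$;
- except with probability $\eta$, both users accept if they start matched, and neither accepts otherwise;
- the ramp ends broken with probability at most $e^{-cm}$, where $m$ is its last scale.

*c) Finiteness of $\delta^*$:* Fix $m_0$ with $\eta\le1/2$. Run $k$ independent ramps in succession, with a single label and last scale $m$. Each user starts every ramp awake until it has accepted one, and outputs that ramp's index and its record.

Some user is awake in ramp $j$ with probability at most $2^{1-j}+ke^{-cm}$. Given the initial states, a ramp costs at most $Cm_0$, and costs nothing if it is idle. The total cost is thus at most $Cm_0(2+k^2e^{-cm})$. The probabilities of disagreement and of a correct guess are at most $2^{-k}+Cke^{-cm}$. Letting $m\to\infty$ and then $k\to\infty$ shows that $\delta^*<\infty$.

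*d) The complete code:* Suppose that $\delta>\delta^*$, and fix $0<\delta'<\delta-\delta^*$. Choose $m_0$ large and then $\epsilon$ small. Run an $\epsilon$-rendezvous of cost at most $\delta^*+\epsilon$. Follow it by a ramp with labels $S_1,S_2$, using one window per label in the head.

Given the eavesdropper's observation of the rendezvous, two conditionally independent copies of $\{S_1,S_2\}$ intersect with average probability at most $3\epsilon$. By (5), the head costs at most $3\epsilon\kappa^{Cm_0}$.

End the ramp at a scale $m\in[n^{1/4},2n^{1/4})$. So far, $O(n^{3/4})$ channel uses have been spent. Continue the chain with as many blocks as fit, each of scale $m$ and length $\lceil m\sqrt{n/\delta'}\rceil$, and let their payloads carry the messages. There are $(1-o(1))\sqrt{n\delta'}/m$ such blocks. Hence
$$\log M_i\ge(1-3\mu-o(1))\,r_i\sqrt{n\delta'},\qquad P_e\le\epsilon+\eta+o(1),$$
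and the total cost is at most
$$\delta^*+\epsilon+3\epsilon\kappa^{Cm_0}+\eta+\delta'+o(1).$$
Let $n\to\infty$, then $\epsilon\to0$, and then $m_0\to\infty$. Take a diagonal sequence and fix the public tables. Finally, letting $\mu\to0$ and $\delta'\uparrow\delta-\delta^*$ proves (7). ∎

### C. Converse Proof of Theorem 5.2

A coincidence channel can be realized with three independent noise tapes. Away from coincidences, User $i$'s output is a function of its own input and tape $i$. At a coincidence, both outputs come from the third tape.

Consider codes achieving $(r_1,r_2)\ne(0,0)$ with cost $D_n\le\delta+o(1)$. By symmetry, assume that $r_1>0$. Since the channel is advantaged, the ramps of Section VI-B are available. We build them from one fixed throughput pair, unrelated to these codes.

*a) A reliable code has many coincidences:* Let $N$ be their number. User 2's view is determined by its message, randomness, and tape, which are independent of $W_1$, together with the following advice: which of its own transmissions were coincidences, and what it received at those times. Counting advice strings gives
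$$\mathbb P(N\le\epsilon\sqrt n)\le P_e+\mathbb P(w>A\sqrt n)+\frac1{M_1}\sum_{j\le\epsilon\sqrt n}\binom{\lfloor A\sqrt n\rfloor}{j}|\mathcal Y_2|^j.$$
The second term is at most $C/A^2$ by Lemma 4.1. For fixed $A$ and small enough $\epsilon$, the last term tends to zero. Therefore
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\mathbb P(N\le\epsilon\sqrt n)=0.\tag{13}$$

*b) Inserting handshakes:* Fix large integers $R$ and $m_0$. Call a quantity *negligible* if it vanishes under the iterated upper limits $n\to\infty$, then $m_0\to\infty$, then $R\to\infty$.

Divide the code into $R$ intervals as in Lemma 4.1. Mark each time independently with probability $R/\sqrt n$. After each marked time, pause the code and insert a ramp with a single label, fresh tables, and last scale in $[n,2n)$. The marks and tables form the public randomness $\Gamma$.

A user starts the ramp after time $t$ awake if it sent $1$ at time $t$, has not yet accepted a ramp, and has been awake in fewer than $R^2$ ramps. On accepting, it outputs $t$, continues the code to the end of the current interval, and then stays silent. If it never accepts, it outputs $\infty$.

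For the analysis, let a genie make both users accept whenever one does. This changes the execution with probability at most $ne^{-cn}$. The total length is at most $Cn^4$, so by continuity the cost changes by $o(1)$.

With the genie, we can generate a complete run $(X^n,Y_1^n,Y_2^n,Z^n)$ of the original code, independently of $\Gamma$, and generate the ramps afterwards. Let $S$ be the common output. Let $\tau$ be the end of the interval containing $S$, with $\tau=n$ if $S=\infty$. In the slots of the code, the eavesdropper sees a sequence $Z^-$ that equals $Z_t$ for $t\le\tau$ and is fresh $Q_0$ noise afterwards.

Let $S'$ be the first marked coincidence of the complete run. By (13), $\mathbb P(S'=\infty)=\mathbb E(1-R/\sqrt n)^N$ is negligible. The number of marked pulses has mean at most $CR$, so it reaches $R^2$ with probability at most $C/R$. At most $2R^2$ ramps have an awake user. Consequently,
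$$\mathbb P(S\ne S')\le C/R+2R^2\eta,\tag{14}$$
and $\mathbb P(S=\infty)$ is negligible.

*c) The handshakes have negligible cost:* Let $\mathcal A$ be the set of marked times whose ramp has an awake user. Every element of $\mathcal A$ is a pulse time of $X^n$.

For each of the $R$ possible values of $\tau$, the corresponding version of $Z^-$ can be generated from $Z^n$ and independent noise. Take a union bound over these values, and use the independence of $\Gamma$ from $(X^n,Z^n)$. Every guess $\hat t(Z^-,\Gamma)$ then satisfies
$$\mathbb P(\hat t\in\mathcal A)\le R\,\mathbb E\max_{t\text{ marked}}p_t\le R\Big(\frac R{\sqrt n}\sum_t\mathbb E[p_t^2]\Big)^{1/2}=:\gamma_n.\tag{15}$$
By Lemma 4.3, $\gamma_n\to0$ for fixed $R$.

Let $Z_{\rm h}$ and $Z_{\rm t}$ be the eavesdropper's outputs in all heads and all tails. Since $|\mathcal A|\le2R^2$, (15) shows that two conditionally independent copies of $\mathcal A$ given $(Z^-,\Gamma)$ intersect with probability at most $2R^2\gamma_n$. By (5),
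$$\mathsf D(Z_{\rm h}|Z^-,\Gamma)\le2R^2\gamma_n\,\kappa^{CR^2m_0}.\tag{16}$$

Let $O$ list the acceptance bits of the ramps. Given $(X^n,O,\Gamma)$, the ramps are independent of each other and of $Z^-$. Each has the law of a ramp with a known initial state, conditioned on its own tables and acceptance bit. Moreover, a ramp's initial state is independent of its own tables. By (2), conditioning on the bit raises the cost of the tail by at most the bit's entropy given the initial state, which is at most $h_2(\eta)$. Idle ramps cost nothing. Hence
$$\mathsf D(Z_{\rm t}|Z_{\rm h},Z^-,\Gamma)\le\mathsf D(Z_{\rm t}|Z_{\rm h},X^n,O,\Gamma)\le2R^2\big(\eta+h_2(\eta)\big).\tag{17}$$
Both (16) and (17) are negligible.

*d) The modified protocol is a rendezvous:* The bound on the number of pulses in the heads, together with (17), gives
$$\mathsf D(Z_{\rm h},Z_{\rm t}|X^n,O,Z^-,\Gamma)\le CR^2m_0.$$
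Suppose that the eavesdropper's guess equals $S<\infty$ with probability $p$. If $(Z_{\rm h},Z_{\rm t})$ is replaced by independent noise, this probability is at most $\gamma_n$ by (15). Data processing yields
$$p\log(1/\gamma_n)\le CR^2m_0+\log2,$$
so $p$ is negligible.

*e) Few coincidences precede $\tau$:* Let $\nu^-_x$ and $\nu^+_x$ be the expected numbers of pulses of type $x$ in the complete run at times $t\le\tau$ and $t>\tau$. The expected number of coincidences up to $S'$ is at most $\sqrt n/R$. Thus
$$\nu^-_{11}\le\frac{\sqrt n}R+\mathbb E\max_jw_j+\sqrt{\mathbb E[w^2]\,\mathbb P(S\ne S')}.$$
By Lemma 4.1 and (14), $\nu^-_{11}/\sqrt n$ is negligible.

Now let $R$ and $m_0$ grow with $n$ so slowly that all these negligible quantities are $o(1)$. Steps b)–d) and the removal of public randomness give
$$\mathsf D(Z^-|\Gamma)\ge\delta^*-o(1).\tag{18}$$
Steps b)–d) also apply if the users never fall silent, so that $\tau=n$ and $Z^-=Z^n$. In that case (18) gives $\delta\ge\delta^*$. This proves the threshold statement without monotonicity.

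*f) Splitting the budget:* Return to the stopped protocol, and assume that the eavesdropper is monotone. Pass to a subsequence on which $\nu^+/\sqrt n\to\nu$. Apply Lemma 4.2 for each value of $\Gamma$, and average using convexity of $\|\cdot\|^2$. With (18), we obtain
$$\delta\ge\delta^*+\tfrac12\|\nu\|^2.\tag{19}$$

The indicator $\sigma_t=\mathbf 1\{t>\tau\}$ is determined before channel use $t$. In the complete run, reveal it to User 2 just before that use. Fano's inequality and the chain rule give
$$(1-P_e)\log M_1-\log2\le H(\sigma^n)+\sum_tI(X_{1t};Y_{2t}|X_{2t},\sigma_t)\le\log R+I_1(\nu^-)+I_1(\nu^+).$$
The last step uses concavity and homogeneity. Since $|\nu^-|=O(\sqrt n)$ and $\nu^-_{11}=o(\sqrt n)$, continuity gives $I_1(\nu^-)=o(\sqrt n)$. The same argument applies to $M_2$, so $r_i\sqrt\delta\le I_i(\nu)$ for $i=1,2$. In particular $\nu\ne0$, and (19) yields
$$r_i\le\sqrt{1-\frac{\delta^*}\delta}\ \frac{\sqrt2\,I_i(\nu)}{\|\nu\|},\qquad i=1,2.$$
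By (6), this proves equality in (7). ∎

### D. Proof of Theorem 5.3(i)

*a) Exchanging partners:* Let $\gamma$ be the probability that a protocol produces a coincidence. Let $A_i$ be the set of times at which User $i$ would transmit if all its outputs came from its own tape. We call this the *isolated* user. The sets $A_1,A_2$ are independent, and they describe the true inputs up to and including the first coincidence.

Take an independent second run, with sets $A_1',A_2'$, and put
$$T=\min\big((A_1\cup A_1')\cap(A_2\cup A_2')\big).$$
Then $\mathbb P(T<\infty)\ge1-(1-\gamma)^2$. At time $T$, both runs still follow their isolated sets. Up to order, $(X_T,X_T')$ is one of
$$(11,00),\quad(10,01),\quad(11,10),\quad(11,01),\quad(11,11).$$
Exchanging $A_2$ and $A_2'$ preserves both the joint law of the four sets and $T$, and it interchanges the first two patterns. Therefore
$$\mathbb P(T=t)\le4\pi_{t,10}\pi_{t,01}+2\pi_{t,11}(\pi_{t,10}+\pi_{t,01})+\pi_{t,11}^2=G(\pi_t).$$
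With (4), this gives
$$D\ge\delta_0\sum_tG(\pi_t)\ge\delta_0\big(1-(1-\gamma)^2\big).\tag{20}$$
The same exchange shows that the two runs have pulses at a common time with probability at least $\gamma/2$.

*b) A coincidence is necessary:* An isolated user's estimate is independent of the other user's message. Hence
$$P_e\ge1-\gamma-\frac1{\max(M_1,M_2)}.\tag{21}$$
Together with (20), this proves the first bound in (8).

For an $\epsilon$-rendezvous, let $u_s,v_s$ be the output laws of the isolated users. The probability of having no coincidence and $S_1=S_2=s$ is at most $\min(\epsilon,u_sv_s)\le\sqrt{\epsilon u_sv_s}$. Summing gives $1-\gamma\le\epsilon+\sqrt\epsilon$, so $\delta^*\ge\delta_0$.

*c) Total variation:* By separation, there is a function $\phi$ with
$$\mathbb E_{Q_0}\phi=0,\qquad \mathbb E_{Q_x}\phi\ge1\quad\text{for every pulse }x.\tag{22}$$
Let $v=\mathbb V(P_{Z^n},Q_0^{\otimes n})$. Couple $Z^n$ with $\tilde Z^n\sim Q_0^{\otimes n}$ so that $E=\{Z^n=\tilde Z^n\}$ has probability $1-v$. The event $F=\{\mathbb P(E|X^n)\ge1/2\}$ has probability at least $1-2v$.

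Put $a_t=\mathbb P(X_t\ne00,F)$ and $s^2=\sum_ta_t^2$. Let $U=\sum_ta_t\phi(Z_t)$, let $\tilde U$ be the same statistic of $\tilde Z^n$, and let $\bar U=\mathbb E[U|X^n]$. Both $\tilde U$ and $(U-\bar U)\mathbf 1_F$ are centered, with second moments at most $Cs^2$. Thus
$$\frac{s^2}2\le\mathbb E[\bar U\mathbf 1_{E\cap F}]=-\mathbb E[\tilde U\mathbf 1_{(E\cap F)^c}]+\mathbb E[(U-\bar U)\mathbf 1_{F\setminus E}]\le Cs\sqrt v.$$
Two independent runs therefore have a common pulse time with probability at most $4v+s^2\le Cv$. Step a) gives $\gamma\le Cv$, and (21) completes the proof. ∎

**Remark 6.3.** On an advantaged channel, a uniform key whose length tends to infinity, however slowly, restores $\mathcal C_{\rm key}$: it replaces the rendezvous in Section VI-B at zero cost. On a coincidence channel, a key with a fixed number $K$ of values does not. Let value $k$ have probability $q_k$ and coincidence probability $\gamma_k$. Since $G$ is a quadratic form with nonnegative coefficients, the argument for (20) gives $D\ge\delta_0\sum_kq_k^2\gamma_k^2\ge\delta_0\gamma^2/K$. Positive throughput thus still requires $\delta\ge\delta_0/K$.

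### E. Proof of Theorem 5.3(ii)

The idea is to let one user respond only to a very unlikely observation. Conditioning on that observation shifts the other user's statistics linearly in the pulse density, whereas the cost is quadratic in that density.

All likelihood ratios and norms $\|\cdot\|_2$ below are taken with respect to $Q_0$ noise. Put $K=\max_x(1+\chi_2(Q_x\|Q_0))$. An input with $j$ pulses has a likelihood ratio of norm at most $K^{j/2}$. Using (9), choose $\frac12\log K<\theta'<\theta$, with $\theta$ smaller than both divergences on the right side of (9). Fix $\epsilon\in(0,1)$.

*a) Sequential verification:* A *burst* occupies a window of $\ell$ slots. The user sends ones and computes the log-likelihood ratio $\Lambda_j$ of its first $j$ outputs, testing "both transmit" against "I transmit alone." It stops as soon as $\Lambda_j<\theta j-A$, and accepts if this never happens.

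By the strong law of large numbers, we can fix $A$ so that two users bursting in the same window both accept with probability at least $1-\epsilon$, for every $\ell$. By Markov's inequality, a lone user passes $j$ tests with probability at most $e^{A-\theta j}$. The likelihood ratio of a lone burst therefore has norm at most
$$C_1:=\sum_{j\ge0}e^{A-\theta j}K^{(j+1)/2}<\infty.$$

*b) A dilute probe:* By symmetry, assume that Definition 3.1 fails at an input $(x_1,0)$. There are two cases.

- If $P^{(2)}_{10}\ne P^{(2)}_{00}$, choose $y^*$ with $P^{(2)}_{10}(y^*)>P^{(2)}_{00}(y^*)$, and let $H=\{X_1=1\}$.
- Otherwise, choose $(y_1,y^*)$ with $P_{x_10}(y_1,y^*)>P^{(1)}_{x_10}(y_1)P^{(2)}_{00}(y^*)$, and let $H=\{X_1=x_1,Y_1=y_1\}$.

Let $X_1\sim\mathrm{Ber}(a)$ and $X_2=0$, and write $p_a=\mathbb P(Y_2=y^*)>0$. In both cases, for small $a$,
$$p_a\ge P^{(2)}_{00}(y^*),\qquad \mathbb P(H)\ge ca,\qquad \mathbb P(H|Y_2=y^*)\ge(1+c)\,\mathbb P(H).$$
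A *probe* consists of $k=\lceil a^{-2}\rceil$ independent such uses. Let $\mathcal T$ be the event, observable by User 1, that $H$ occurs at least $(1+c/2)k\,\mathbb P(H)$ times. Chebyshev's inequality gives
$$\mathbb P(\mathcal T)=O(a),\qquad \mathbb P(\mathcal T\,|\,\text{all outputs of User 2 equal }y^*)=1-O(a).\tag{23}$$

*c) The protocol:* We choose an integer $m$ large, then $a$ small, and then let $\ell\to\infty$. Set $\alpha=e^{-\theta'\ell}$ and $\beta=\alpha\sqrt m$. A round consists of $k$ probe slots followed by $m$ windows.

- User 1 is *active* with probability $\alpha$. If active, it sends a probe. If $\mathcal T$ then occurs, it bursts in all $m$ windows.
- User 2 listens during the probe slots. If all its outputs equal $y^*$, then with probability $\beta/p_a^k$ it bursts in one uniformly chosen window.

User 2 bursts with probability $\beta$ given that User 1 is active, and with probability at most $\beta$ otherwise. Call the round a *hit* if User 1 is active and User 2 bursts.

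Run $N=\lceil\log(1/\epsilon)/(\alpha\beta)\rceil$ independent rounds. Each user outputs the first round in which it accepts, or $0$ if there is none. A hit occurs with probability at least $1-\epsilon$. For small $a$, (23) shows that both users accept in the first hit with probability at least $1-2\epsilon$. All earlier bursts are lone, and the probability that any of them accepts is at most
$$N(m\alpha+\beta)e^{A-\theta\ell}=O\big(e^{(\theta'-\theta)\ell}\big).$$
Thus both users output the first hit, except with probability $3\epsilon+o(1)$.

*d) Cost:* Write the likelihood ratio of a round as $f=(1-\alpha)f_0+\alpha f_1$, according to whether User 1 is active. Distinct windows give orthogonal contributions, so
$$\|f_0-1\|_2\le\beta C_1/\sqrt m=\alpha C_1.$$

Let $f_{\rm solo}$ be the version of $f_1$ in which User 2's burst is suppressed. Then $f_{\rm solo}=f_{\rm pr}+f_{\mathcal T}(f_{\rm bu}-1)$. Here $f_{\rm pr}$ is the likelihood ratio of the probe, $f_{\mathcal T}\le f_{\rm pr}$ is the contribution of $\mathcal T$ to it, and $f_{\rm bu}$ is the likelihood ratio of $m$ lone bursts.

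The third moment of $f_{\rm pr}$ is at most $(1+Ca^2)^k\le C$. By Cauchy–Schwarz and (23), $\|f_{\mathcal T}\|_2^2\le C\sqrt a$. Since $\|f_{\rm bu}-1\|_2\le C_1^m$, a small enough $a$ ensures $\|f_{\rm solo}-1\|_2\le C$.

Conditioned on a hit, the likelihood ratio has norm at most $K^{(k+\ell)/2}C_1^m$, with or without User 2's burst. Hence
$$\|f_1-f_{\rm solo}\|_2\le2\beta K^{(k+\ell)/2}C_1^m\to0.$$
For large $\ell$, we conclude that $\|f-1\|_2\le C_2\alpha$, where $C_2$ does not depend on $m$, $a$, or $\ell$. The total cost is at most
$$NC_2^2\alpha^2=\frac{C_2^2\log(1/\epsilon)}{\sqrt m}+o(1),$$
which is arbitrarily small for large $m$.

*e) Secrecy:* Let $f_{\rm hit}$ be the likelihood ratio given a hit. The posterior probability that a round is a hit is $\alpha\beta f_{\rm hit}/f$. For large $\ell$, we have $f\ge1/2$, since both users are silent with probability at least $1/2$. The expected sum of the squared posteriors over all rounds is therefore at most
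$$2N(\alpha\beta)^2\|f_{\rm hit}\|_2^2=O(\alpha^2K^\ell)\to0.$$
The eavesdropper thus names a hit with vanishing probability. We have constructed $4\epsilon$-rendezvous protocols of arbitrarily small cost, so $\delta^*=0$. ∎

## Appendix A: Proof of Lemma 4.1

Let $U_j$ be the sum of $\phi(Z_t)$ over interval $j$, with $\phi$ as in (22). Then $\mathbb E[U_j|X^n]\ge w_j$, so $\mathbb E\max_jw_j^2\le\mathbb E\max_jU_j^2$.

Under $Q_0^{\otimes n}$, Hoeffding's inequality gives $\mathbb E\exp(cU_j^2/\lceil n/R\rceil)\le2$. The variational inequality $\mathbb E_PF\le\mathbb D(P\|Q)+\log\mathbb E_Qe^F$ now yields
$$\frac c{\lceil n/R\rceil}\,\mathbb E\max_jU_j^2\le D+\log2R.\qquad∎$$

## Appendix B: Proof of Lemma 4.2

Restore each deleted pulse independently with probability $s$. Let $P_s$ be the resulting output law and $D(s)$ its cost. Then $D(0)=\mathsf D(Z^-)$ and $D(1)=D$. A deleted pulse of type $x$ has output law $Q_0+s(Q_x-Q_0)$.

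Let $Z_{\setminus t}$ denote all outputs other than $Z_t$. Given $Z_{\setminus t}$, let $\alpha_t$ and $\beta_t$ be the vectors of probabilities that time $t$ carries, respectively, a retained or a deleted pulse of each type. Then $Z_t$ has conditional law $Q_{\alpha_t+s\beta_t}$, and
$$\sum_t\mathbb E\beta_t=\nu^+,\qquad \sum_t\mathbb E|\alpha_t+\beta_t|=\mathbb Ew.$$

We have $D'(s)=\sum_{z^n}P_s'(z^n)\log\big(P_s(z^n)/Q_0^{\otimes n}(z^n)\big)$. Differentiate the channel one coordinate at a time. In the term for coordinate $t$, functions of $z_{\setminus t}$ alone cancel because $Q_x-Q_0$ sums to zero. By (1),
$$D'(s)=\sum_t\mathbb E\big[\beta_t\cdot\nabla\psi(\alpha_t+s\beta_t)\big].$$
Monotonicity gives $\beta_t\cdot\nabla\psi(\alpha_t)\ge0$. Integrating (3) from $\alpha_t$ to $\alpha_t+s\beta_t$, and applying Cauchy–Schwarz, gives
$$D'(s)\ge s\sum_t\mathbb E\frac{\|\beta_t\|^2}{1+\kappa|\alpha_t+\beta_t|}\ge s\,\frac{\big(\sum_t\mathbb E\|\beta_t\|\big)^2}{n+\kappa\,\mathbb Ew}\ge\frac{s\|\nu^+\|^2}{n+\kappa\,\mathbb Ew}.$$
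Integrate over $s\in[0,1]$. ∎

## Appendix C: Proof of Lemma 4.3

Let $f=P_{Z^n}/Q_0^{\otimes n}$, and set
$$\xi_t=1-\frac{Q_0(Z_t)}{Q_{X_t}(Z_t)},\qquad \xi=\sum_t\xi_t.$$
Given $X^n$, the variable $\xi$ is a sum of $w$ independent, bounded, centered terms.

Let $\tilde\pi_t$ be the law of $X_t$ given $Z_{\setminus t}$. As in Appendix B,
$$\mathbb E[\xi_t\log f\,|\,X^n,Z_{\setminus t}]=\sum_z\big(Q_{X_t}(z)-Q_0(z)\big)\log\frac{Q_{\tilde\pi_t}(z)}{Q_0(z)}.\tag{24}$$
The mean of (24) given $Z_{\setminus t}$ is $\psi(\tilde\pi_t)+\mathbb D(Q_0\|Q_{\tilde\pi_t})\ge c|\tilde\pi_t|^2$. Bayes' rule gives $p_t\le\kappa|\tilde\pi_t|$. Hence
$$\sum_t\mathbb E[p_t^2]\le C\,\mathbb E[\xi\log f].$$

The right side of (24) is at most $C\mathbf 1\{X_t\ne00\}$. By Lemma 4.1, the event $\{w>n^{2/3}\}$ therefore contributes at most
$$C\,\mathbb E\big[w\mathbf 1\{w>n^{2/3}\}\big]\le C(D+1)n^{1/3}.$$
On $\{w\le n^{2/3}\}$, we have $|\xi|\le n^{1/3}\log n$ except with conditional probability $2e^{-c\log^2n}$. Also, $|\xi\log f|\le Cn^2$ always, and $\mathbb E|\log f|\le D+2/e$. This event contributes at most $(D+1)n^{1/3}\log n+C$. ∎

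## Appendix D: Proof of Lemma 6.1

Take a code from the definition of $\mathcal R$, with length $k$, parameter $u$, message sizes $M_i'$, and $\epsilon$ small. Run $N=\lfloor(1-\mu/2)m/u\rfloor$ copies with independent keys.

Encode each message by an outer code of length $N$ over an alphabet of size $M_i'$, with minimum distance greater than $4\epsilon N$. The greedy construction gives
$$\log M_i\ge N\big((1-4\epsilon)\log M_i'-\log2\big).$$
If $r_i>0$, this is at least $(1-\mu)r_im$ for small $\epsilon$ and large $m$. If $r_i=0$, take $M_i=1$.

Add an independent uniform pad from the key to each outer symbol. The copies are then independent and identically distributed for every pair of messages. More than $2\epsilon N$ copies fail with probability at most $e^{-cm}$, which proves part 1. Part 3 is immediate.

In one copy, the sum in part 4 is bounded and has mean
$$\sum_{t,x}\pi_{t,x}\,\mathbb D(Q_x\|Q_0)\le\frac L{\sqrt2}\sum_t\|\pi_t\|\le Lu.$$
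Hoeffding's inequality proves part 4.

It remains to spread the copies in time. Choose positive $\lambda_t$ with sum one, nearly proportional to $\|\pi_t\|$, so that
$$\sum_t\frac{\|\pi_t\|^2}{\lambda_t}\le2u^2(1+\mu/2).$$
Give each copy $\Lambda=\lfloor n/N\rfloor\ge c\sqrt m$ slots, divided into $k$ frames of lengths $\lfloor\lambda_t\Lambda\rfloor$. Channel use $t$ takes place at a uniform position in frame $t$, chosen independently by the key. The users are silent in all other slots.

Let $A_{t,x}$ be the average of $Q_x(Z)/Q_0(Z)-1$ over frame $t$. The likelihood ratio of a copy is $f=\mathbb E_X\prod_t(1+A_{t,X_t})$. Under noise, the $A_{t,x}$ are centered, independent across $t$, and of size $O(\Lambda^{-1/2})$ in $L^3$. Hence
$$f-1=\sum_{t,x}\pi_{t,x}A_{t,x}+O(\Lambda^{-1})\quad\text{in }L^3.$$
Using $f\log f\le(f-1)+\frac12(f-1)^2+|f-1|^3$, the cost of a copy is at most $u^2(1+\mu/2)/\Lambda+O(\Lambda^{-3/2})$. For large $m$, the total is at most
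$$(1-\mu/2)^2\big(1+\mu/2+o(1)\big)\frac{m^2}n\le\frac{m^2}n.$$
This proves part 2. ∎

## Appendix E: Proof of Proposition 5.5

*a) The region and the lower bound:* Here $\|\rho\|=\sqrt\chi\,|\rho|$, and $\psi(\pi)$ is an increasing function of $|\pi|$. The largest value of $I_i$ on $|\rho|=1$ is $\log2$, while $L=d\sqrt{2/\chi}$ and $d\le\frac12\log3<\log2$. Theorem 5.2 therefore applies with equality.

By concavity, the symmetric optimum has $\rho_{10}=\rho_{01}$. With $a=\rho_{11}/(\rho_{01}+\rho_{11})$, its value is
$$\max_a\frac{h_2(a)}{2-a}=\log\frac{1+\sqrt5}2.$$

For $q<1/2$ and $0\le t\le1-q$, [22, Theorem 1] gives
$$\mathbb D\big(\mathrm{Ber}(q+t)\|\mathrm{Ber}(q)\big)\ge\frac{t^2}{1-2q}\log\frac{1-q}q.$$
Thus $\psi(\pi)\ge d|\pi|^2\ge d\,G(\pi)$, with equality at $\pi_{11}=1$. Hence $\delta_0=d$.

*b) A memoryless search:* For at most $\lceil\alpha^{-3}\rceil$ steps, each user transmits independently with probability $\alpha$. Both stop at the first coincidence and output its time $S$, or $\infty$ if there is none.

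Conditioning each step on whether the users have already stopped bounds the cost by $\alpha^{-2}\cdot\frac\chi2(2\alpha)^2(1+o(1))\to2\chi$ as $\alpha\to0$. Given $S$, the inputs are independent over time, with pulse probability at most $2\alpha$ before $S$. Therefore $I(S;Z)\le\mathsf D(Z|S)=O(1)$. Since $\max_s\mathbb P(S=s)\to0$, Fano's inequality shows that the guessing probability vanishes. Hence $\delta^*\le2\chi$.

We also need the chi-squared divergence of this search. It equals $\mathbb E(1+\chi)^V-1$, where $V$ counts the common pulse times of two independent runs. Let $V_t$ count those before time $t$, and put
$$a_t=\mathbb E\big[(1+\chi)^{V_t}\,\mathbf 1\{\text{neither run stops before }t\}\big].$$
Then $a_{t+1}\le(1+4\chi\alpha^2-\alpha^2)a_t$. For $\chi<1/4$, the divergence is therefore at most
$$4\chi\alpha^2\sum_ta_t\le\frac{4\chi}{1-4\chi},\tag{25}$$
uniformly in $\alpha$.

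*c) An asymptotically optimal search:* Fix $\theta\in(0,1)$. The users independently draw integers $J_1,J_2\ge0$ with $\mathbb P(J_i=j)=\theta(1-\theta)^j$. Index the slots by $(i,j)\in\{0,\dots,k-1\}^2$ in lexicographic order. User 1 transmits if $i=J_1$, User 2 transmits if $j=J_2$, and both stop at the coincidence.

The probability of a pulse at $(i,j)$ is
$$\mathbb P(J_1=i,\,J_2\ge j)+\mathbb P(J_1>i,\,J_2=j)=\theta(2-\theta)(1-\theta)^{i+j}.$$
The squares of these probabilities sum to at most $1$. For fixed $\theta$ and $k$, as $q\to1/2$, the likelihood ratio is $1+\sum_t\Delta_{\pi_t}(Z_t)+O(\chi)$. The cost is therefore at most $\chi/2+O(\chi^{3/2})$.

Both users learn the same outcome: either the slot of the coincidence, or that none occurred. For large $k$, every outcome has probability at most $\theta^2$. Its posterior probability is then at most $(1+o(1))\theta^2$ as $q\to1/2$.

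The users now run the search of step b) in a window indexed by this outcome, and output its stopping time. Since distinct windows give orthogonal contributions, (25) bounds the additional cost by $(4+o(1))\theta^2\chi$, uniformly in $\alpha$. Consequently,
$$\delta^*\le\big(\tfrac12+4\theta^2+o(1)\big)\chi.$$
Since $\theta$ is arbitrary and $d/\chi\to1/2$, we obtain $\delta^*/d\to1$. ∎
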